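# Evolution with Drifting Targets: A Proof without Backsliding

Claude

*Autonomous unpublished manuscript*

## Abstract

Kanade, Valiant and Vaughan proved that every evolvable concept class can be evolved by an algorithm that resists inverse polynomial drift in the target and is quasi-monotonic, meaning that its performance never falls much below its initial value. We give a short proof of this theorem in full: the starting representation is arbitrary, and one representation class serves every accuracy $\epsilon$. The algorithm has two mutation rules and at most three neighbors per representation. Its tolerance is so small compared with the inverse of its convergence time that quasi-monotonicity follows by adding up the losses. We also show that resistance to drift alone needs no construction. By a coupling argument, every evolution algorithm already has it when run with accuracy $\epsilon/2$.

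## 1 Overview

In Valiant's model of evolvability [7], a representation of a function is repeatedly mutated, and survivors are selected by their empirical correlation with an ideal target. Feldman [1] showed that the model has the same power as learning from correlational statistical queries (CSQs). To work from an arbitrary starting point, his simulation uses *backsliding*, a long chain of neutral mutations that gives up the current performance so that learning can begin again.

Kanade, Valiant and Vaughan [5] proved that every evolvable class is evolvable with drifting targets (their Theorem 13), and that this can be done quasi-monotonically (their Theorem 14). Theirs is the only proof we know of. It runs Feldman's simulation repeatedly in a low-weight part of the representation. Runs are separated by backsliding chains, whose exits are arranged so that the slide stops in time. To make the representation class independent of $\epsilon$, it then nests up to $n$ simulations, one for each scale of accuracy, and adds further chains to move between scales.

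We prove both theorems without chains or nesting. The first takes one paragraph (Section 4): if the drift is slow, the algorithm is unlikely to see a single changed label in the time it needs to converge. The second (Section 5) rests on three observations.

1. *Erasing a query is neutral.* If a query function is mixed in with weight $\delta$, it can be removed in one step under tolerance $2\delta$. A representation therefore never needs more than two components.
2. *A mixture is no better than its better component.* Offering both components as mutations lets us leave any representation at almost no cost, including one built for a different $\epsilon$. The same move installs a newly learned hypothesis.
3. *The number of rounds $g$ does not depend on $\delta$.* Each round loses $O(\delta)$, so taking $\delta$ of order $\epsilon/g$ gives quasi-monotonicity.

Several ingredients come from earlier work. Storing a learner's transcript in the representation, and answering a threshold query by whether a mutation is beneficial, are due to Feldman [1]. P. Valiant [8] uses a related simulation for real-valued functions. Running the learner perpetually at low weight beside a protected hypothesis, and analyzing only the most recent window of rounds, are from [5]. The one outside result on evolvability that we use is the easy direction of Feldman's equivalence, which is also the starting point of [5]. A proof of it is included in the appendix.

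## 2 The Computational Model of Evolution

We use the formulation of [5].

### 2.1 Basic Definitions

Let $\mathcal C_n$ be a class of functions $\mathcal X_n\to\{-1,1\}$, and let $\mathcal D$ be a distribution on $\mathcal X_n$. A *representation* describes an efficiently evaluable, possibly randomized, function $r:\mathcal X_n\to\{-1,1\}$. Different representations may compute the same function. The *performance* of $r$ against a target $f$ is
$$\mathrm{Perf}_f(r)=\mathrm E_{x\sim\mathcal D}[f(x)r(x)]\in[-1,1].$$
We write $(1-\lambda)h+\lambda\phi$ for the function that evaluates $\phi$ with probability $\lambda$ and $h$ otherwise. Performance is linear in such mixtures. The symbol $\mathbf 0$ denotes a fair coin, which has performance $0$. Throughout, $0<\epsilon<1$, and "polynomial" means polynomial in $n$ and $1/\epsilon$.

### 2.2 Variation and Selection

An *evolution algorithm* $\mathcal E=(\mathcal R,\mathrm{Neigh},\mu,t,s)$ has a representation class $\mathcal R$ that does not depend on $\epsilon$. Given $r\in\mathcal R_n$ and $\epsilon$, it computes in polynomial time:

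- a possibly random neighborhood $\mathrm{Neigh}(r,\epsilon)\subseteq\mathcal R_n$ containing $r$;
- a probability $\mu$ for each neighbor, called its *weight*, which is at least an inverse polynomial;
- a tolerance $t(r,\epsilon)$, lying between two inverse polynomials;
- a polynomial sample size $s$.

In one round, each neighbor $r'$ receives an estimate $v(r')$, the average of $f(x)r'(x)$ over $s$ independent examples. It is *beneficial* if $v(r')\ge v(r)+t$, and *neutral* if $|v(r')-v(r)|<t$. The survivor is drawn in proportion to weight from the beneficial neighbors, or from the neutral ones if none is beneficial. Note that $r$ itself is always neutral. Round $i$ turns $r_i$ into $r_{i+1}$.

The neighbors may share a sample or use separate ones; [5, footnote 2] allows either reading. The proofs in Sections 4 and 5 apply to both. The appendix, which reproves Feldman's result, uses separate samples.

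**Definition 1 (Evolvability [7]).** *$\mathcal E$ evolves $\mathcal C$ over $\mathcal D$ if there is a polynomial $g$ such that, for all $n$, $\epsilon$, $f\in\mathcal C_n$ and $r_0\in\mathcal R_n$, we have $\mathrm{Perf}_f(r_g)\ge1-\epsilon$ with probability at least $1-\epsilon$.*

## 3 Notions of Monotonicity

Monotonic evolution forbids any drop below the initial performance. Feldman obtains it for broad classes when representations are real-valued and the loss is quadratic [2, 3]. For the Boolean model, the general result concerns the following relaxation.

**Definition 2 (Quasi-Monotonic Evolution [5]).** *The evolution in Definition 1 is quasi-monotonic if, with probability at least $1-\epsilon$, $\mathrm{Perf}_f(r_i)\ge\mathrm{Perf}_f(r_0)-\epsilon$ for all $i\le g$.*

## 4 Resistance to Drift

A sequence $f_0,f_1,\ldots\in\mathcal C_n$ is *$\Delta$-drifting* if $\Pr_{\mathcal D}[f_i(x)\ne f_{i+1}(x)]\le\Delta$ for all $i$. Round $i$ now uses the target $f_i$. We abbreviate $\mathrm{Perf}_{f_i}$ to $P_i$. For every $r$,
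$$|P_i(r)-P_j(r)|\le 2\Pr[f_i(x)\neq f_j(x)]\le2\Delta|i-j|.\tag{1}$$

**Definition 3 (Evolvability with Drifting Targets [5]).** *$\mathcal E$ evolves $\mathcal C$ over $\mathcal D$ with drifting targets if there are polynomials $g$ and $d$ with the following property. For all $n$, $\epsilon$ and $r_0\in\mathcal R_n$, every $(1/d)$-drifting sequence, and each $\ell\ge g$, we have $P_\ell(r_\ell)\ge1-\epsilon$ with probability at least $1-\epsilon$.*

Since Definition 1 allows any starting point, this property comes for free. The following implies Theorem 13 of [5].

**Theorem 4.** *Let $\mathcal E$ evolve $\mathcal C$ over $\mathcal D$. Suppose that at accuracy $\epsilon/2$ it takes $g$ rounds and draws at most $m$ examples per round. Then $\mathcal E$, run at accuracy $\epsilon/2$, evolves $\mathcal C$ with drifting targets for every $\Delta\le\epsilon/(2mg^2)$.*

**Proof.** Fix $\ell\ge g$ and condition on $r_{\ell-g}$. From this representation run two copies of $\mathcal E$ for $g$ rounds, with the same examples and the same coins. One copy faces the drifting targets and the other faces the fixed target $f_\ell$. They coincide unless some round $i$ draws an example $x$ with $f_i(x)\ne f_\ell(x)$. There are at most $mg$ examples, and each has this property with probability at most $g\Delta$. So the copies differ with probability at most $\epsilon/2$. By Definition 1, the second copy ends with performance at least $1-\epsilon/2$ against $f_\ell$, except with probability $\epsilon/2$. ∎

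## 5 Robustness Results

We now obtain quasi-monotonicity and resistance to drift together. This section does not use Theorem 4.

### 5.1 Learning from Correlational Statistical Queries

A *threshold query* with tolerance $\tau$, called a $\mathrm{CSQ}_>$ query in [1], is a pair $(\phi,\theta)$. The answer $1$ is *valid* for $f$ if $\mathrm{Perf}_f(\phi)>\theta-\tau$. The answer $0$ is valid if $\mathrm{Perf}_f(\phi)<\theta+\tau$. An oracle may be randomized and may remember earlier queries.

The next lemma is Feldman's theorem that evolvable classes are CSQ learnable [1, Theorem 4.1], in the threshold form also given there. We normalize the learner so that it submits its final hypothesis as one last query.

**Lemma 5.** *Let $\mathcal C$ be evolvable over $\mathcal D$. There are a representation class $\mathcal H$ independent of $\epsilon$, polynomially bounded $q\ge2$ and $1/\tau\ge8/\epsilon$, and a randomized polynomial time algorithm $\mathcal A$ with the following properties.*

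*(a) For every random seed and every sequence of answers, $\mathcal A$ makes exactly $q$ queries $(\phi,\theta)$, with $\phi\in\mathcal H_n$ and $\tau\le\theta\le1$. The last has the form $(\phi^*,1/2)$.*

*(b) For every $f\in\mathcal C_n$ and every oracle whose answers are valid for $f$, we have $\mathrm{Perf}_f(\phi^*)\ge1-\epsilon/4$ with probability at least $1-\epsilon/2$.*

### 5.2 Construction of the Evolutionary Algorithm

The class $\mathcal R_n$ consists of all tuples $(h,\phi,\lambda,c)$, where $h,\phi\in\mathcal H_n\cup\{\mathbf 0\}$, $\lambda\in[0,1]$ is rational, and $c$ is a string called the *memory*. Here $\mathbf 0$ is a new symbol, not in $\mathcal H_n$. The tuple computes $(1-\lambda)h+\lambda\phi$. This class makes no reference to $\epsilon$.

Given $\epsilon$, set
$$g=4q+1,\qquad \delta=\frac{\epsilon}{8g},\qquad \gamma=\frac{\delta\tau}{4},\qquad s=\left\lceil\frac{2}{\gamma^{2}}\ln\frac6\delta\right\rceil .$$

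The memory is read as a pair $(\rho,z)$, consisting of a seed for $\mathcal A$ and a list of fewer than $q$ answers. Any other string is read, and passed on, as the all-zero seed with no answers. Replaying $\mathcal A$ on $c$ gives its next query $(\phi_c,\theta_c)$. For a bit $b$, let $cb$ be the memory $(\rho,zb)$. If $b$ is the $q$th answer, $cb$ instead starts a new run, with a fresh random seed and no answers.

Call a representation *ready* if it has the form
$$[h,c]:=(h,\mathbf 0,\delta,c).$$
Its performance is $1-\delta$ times that of $h$. Every representation is its own neighbor with weight $\delta$. Its other neighbors and its tolerance are given by two rules.

- **Query.** If $r=[h,c]$ is ready, the tolerance is $\delta\theta_c$. The *yes-neighbor* $(h,\phi_c,\delta,c1)$ has weight $\delta$, and the *no-neighbor* $[h,c0]$ has weight $1-2\delta$.
- **Reset.** If $r=(h,\phi,\lambda,c)$ is not ready, the tolerance is $2\delta$. The neighbors $[h,c]$ and $[\phi,c]$ each have weight $(1-\delta)/2$. If they coincide, the weights are added.

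All weights are at least $\delta$, all tolerances lie in $[\delta\tau,2\delta]$, and the rules are computable in polynomial time. So this is an evolution algorithm.

### 5.3 Analysis of a Single Round

Fix any $r_0\in\mathcal R_n$ and any $\Delta$-drifting sequence with $\Delta\le\tau/(4g)$. By (1) and $\tau\le\epsilon/8$, for every $r$ and $i\le g$,
$$|P_{i+1}(r)-P_i(r)|\le\delta/2\qquad\text{and}\qquad|P_i(r)-P_0(r)|\le\tau/2.\tag{2}$$

Say that round $i$ *fails* if some estimate $v(r')$ differs from $P_i(r')$ by $\gamma$ or more, or if a neutral neighbor of weight $\delta$ survives. When the estimates are accurate, the difference of two of them has error less than $2\gamma=\delta\tau/2<\delta/2$.

**Lemma 6.** *Whatever $r_i$ is, round $i$ fails with probability at most $3\delta$.*

**Proof.** By Hoeffding's inequality [4], one of the at most three estimates is inaccurate with probability at most $6e^{-s\gamma^2/2}\le\delta$. Suppose all are accurate. If some neighbor is beneficial the round does not fail, so suppose none is.

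Under Query, the no-neighbor computes the same function as $r_i$, and $2\gamma<\delta\theta_c$. It is therefore neutral, and it survives with probability at least $1-2\delta$.

Under Reset, linearity gives some $u\in\{h,\phi\}$ with $P_i(u)\ge P_i(r_i)$. Then $P_i([u,c])\ge P_i(r_i)-\delta$, so $v([u,c])>v(r_i)-2\delta$ and $[u,c]$ is neutral. Hence $r_i$ survives with probability at most $\delta/(\delta+(1-\delta)/2)\le2\delta$. ∎

A round that does not fail loses little, advances the simulation, and takes advantage of any good function that has just been queried.

**Lemma 7.** *Suppose that $i<g$ and round $i$ does not fail.*

*(a) $P_{i+1}(r_{i+1})\ge P_i(r_i)-3\delta$.*

*(b) A Reset round ends in a ready representation with the same memory. A Query round ends in the yes-neighbor or the no-neighbor, and the corresponding answer is valid for $f_0$.*

*(c) If $r_i=(h,\phi,\delta,c)$ with $\phi\in\mathcal H_n$, then $P_{i+1}(r_{i+1})\ge P_i(\phi)-5\delta$.*

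**Proof.** (a) The loss is at most $2\delta$ from the tolerance, $\delta/2$ from estimation, and $\delta/2$ from drift.

(b) The representation $r_i$ is neutral and has weight $\delta$, so it does not survive. This settles Reset. Under Query the no-neighbor is neutral, so the yes-neighbor $y$, having weight $\delta$, survives exactly when it is beneficial. That is, the answer is $1$ exactly when
$$\frac{v(y)-v(r_i)}{\delta}\ge\theta_c .$$
The left side differs from $P_i(\phi_c)$ by less than $\tau/2$. By (2), it differs from $P_0(\phi_c)$ by less than $\tau$. So the answer is valid for $f_0$.

(c) This is a Reset round. If $[\phi,c]$ survives, then $P_i(r_{i+1})\ge P_i(\phi)-\delta$. Otherwise $[h,c]$ survives. Its performance is within $\delta$ of that of $r_i$, so it is neutral, and therefore $[\phi,c]$ was not beneficial. Thus
$$P_i(r_{i+1})\ge P_i(r_i)-\delta\ge P_i([\phi,c])-\tfrac72\delta\ge P_i(\phi)-\tfrac92\delta.$$
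In either case, drift costs at most another $\delta/2$. ∎

### 5.4 Equivalence to Quasi-Monotonic Evolution with Drifting Targets

We can now prove Theorem 14 of [5].

**Theorem 8.** *Every class $\mathcal C$ that is evolvable over $\mathcal D$ is quasi-monotonically evolvable over $\mathcal D$ with drifting targets. Specifically, run the algorithm of Section 5.2 from any $r_0\in\mathcal R_n$, on any $\Delta$-drifting sequence with $\Delta\le\tau/(4g)$. For each $\ell\ge g$, with probability at least $1-\epsilon$,*
$$P_\ell(r_\ell)\ge1-\epsilon\qquad\text{and}\qquad P_j(r_j)\ge P_i(r_i)-\epsilon\ \text{ for all }\ \ell-g\le i\le j\le\ell .$$

The first inequality is Definition 3. The second, with $\ell=g$ and $i=0$, is quasi-monotonicity, for fixed as well as drifting targets.

**Proof.** The starting point is arbitrary, so by conditioning on $r_{\ell-g}$ we may take $\ell=g$. By Lemma 6, none of the rounds $0,\dots,g-1$ fails, except with probability $3\delta g=3\epsilon/8$. In that case Lemma 7(a) bounds the loss over any interval of these rounds by $3\delta g=3\epsilon/8$. This proves the second inequality.

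If no round fails, Lemma 7(b) shows that at least one of any two consecutive rounds answers a query. So the first $4q$ rounds answer at least $2q$ queries. At most $q$ of them finish the run of $\mathcal A$ stored in $r_0$, about which we assume nothing. The next $q$ form a complete run with a fresh seed. Let $(\phi^*,1/2)$ be its last query.

Selection depends on that seed only through the queries, so it acts as an oracle for this run. By Lemma 7(b), its answers are valid for $f_0$ until a round fails. For the analysis, let the oracle switch to exact answers at the first failure, so that it is always valid. Lemma 5(b) and a union bound now show that, with probability at least $1-3\epsilon/8-\epsilon/2>1-\epsilon$, no round fails and $P_0(\phi^*)\ge1-\epsilon/4$.

Assume this event. Since $P_0(\phi^*)\ge1/2+\tau$, the only valid answer to the last query is $1$. So $r_k=(h,\phi^*,\delta,c)$ for some $h$, $c$ and $k\le4q<g$. Apply Lemma 7(c) to round $k$ and Lemma 7(a) to the remaining rounds. With (2), this gives
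$$P_g(r_g)\ \ge\ P_0(\phi^*)-\frac\tau2-5\delta-3\delta g\ \ge\ 1-\frac\epsilon4-\frac\epsilon{16}-\frac\epsilon8-\frac{3\epsilon}8\ >\ 1-\epsilon.\qquad∎$$

The simplification does not weaken the drift bound. From any learner with $q$ threshold queries of tolerance $\tau$, we obtain $O(q)$ generations and drift of order $\min(\tau,\epsilon)/q$. The construction in [5] gives $2q+K+1$ generations and drift $\epsilon\tau/(4q+2K+2)$, where $K$ is the length of its backsliding chain.

## References

[1] V. Feldman. Evolvability from learning algorithms. In *STOC*, 2008.

[2] V. Feldman. A complete characterization of statistical query learning with applications to evolvability. In *FOCS*, 2009. arXiv:1002.3183.

[3] V. Feldman. Distribution-independent evolvability of linear threshold functions. In *COLT*, 2011. arXiv:1103.4904.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

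[5] V. Kanade, L. G. Valiant, and J. Wortman Vaughan. Evolution with drifting targets. In *COLT*, 2010. arXiv:1005.3566.

[6] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64(2), 2017.

[7] L. G. Valiant. Evolvability. *Journal of the ACM*, 56(1), 2009.

[8] P. Valiant. Evolvability of real functions. *ACM Transactions on Computation Theory*, 6(3), 2014.

## A Additional Proofs

### A.1 Proof of Lemma 5

The idea, which is standard (see [1, 6]), is to replace each sampled value by a coin of nearly the same bias.

Let $\mathcal E'$ evolve $\mathcal C$ using the representation class $\mathcal R'$, and let $\mathcal H$ consist of the members of $\mathcal R'$ and their negations. Run $\mathcal E'$ at accuracy $\epsilon/4$ from a fixed starting point, for its prescribed number of rounds. With separate samples, the run depends on $f$ only through at most $N$ values $f(x)r(x)$, each computed on a fresh example, where $N\ge 1$ is polynomial. Each value is a $\pm1$ coin with mean $p=\mathrm{Perf}_f(r)$, for a known $r\in\mathcal R'_n$. Set $q=N+1$ and $1/\tau=\lceil8N/\epsilon\rceil$.

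The learner $\mathcal A$ simulates this run, producing each coin with one query. It draws $\sigma\in\{-1,1\}$ and $\theta\in\{\tau,2\tau,\dots,1\}$ uniformly and asks $(\sigma r,\theta)$. It uses the value $\sigma$ if the answer is $1$, and $-\sigma$ otherwise. When the run ends, it pads to $N$ queries and then asks $(\phi^*,1/2)$, where $\phi^*$ is the final representation. This is well defined for all answers, which proves (a).

For (b), condition on the past and on $\sigma$. A valid oracle answers $1$ when $\theta\le\sigma p-\tau$, and $0$ when $\theta\ge\sigma p+\tau$. So it answers $1$ with probability within $2\tau$ of $\max(\sigma p,0)$. Averaging over $\sigma$, the simulated coin equals $+1$ with probability within $2\tau$ of
$$\tfrac12\max(p,0)+\tfrac12\bigl(1-\max(-p,0)\bigr)=\frac{1+p}{2},$$
which is the correct probability. Coupling the coins one at a time, the simulated run agrees with a true run except with probability $2\tau N\le\epsilon/4$. The true run ends with performance at least $1-\epsilon/4$, except with probability $\epsilon/4$. ∎
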